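# THE WORST-CASE RELAXATION CONSTANT OF INEXACT AND TRUNCATED FOM FOR SYMMETRIC POSITIVE DEFINITE SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du, Sarkis, Schaerer, and Szyld solve reduced Hessian systems with a full orthogonalization method (FOM) that is both truncated and inexact. The error in each matrix-vector product may be as large as $\ell\epsilon$ divided by the current relative residual, where $\epsilon$ is the target accuracy. Their admissible $\ell$ is known only after the run, is proportional to the smallest singular value of the truncated basis, and controls the residual gap but not the convergence. We determine the largest $\ell$ that guarantees both for all symmetric matrices with spectrum in $[1,\kappa]$ and all product errors obeying the rule, the other operations being exact. For $\kappa\ge9$ and $\epsilon<1/2$ it is of order $1/(\kappa^{1/4}+\log(1/\epsilon))$, uniformly over all truncation parameters $q\ge2$. For fixed $\kappa>1$ and $\epsilon\to0$ we find its leading constant, which does not depend on $q$ either. Residual smoothing, with its own stopping test, removes the term $\kappa^{1/4}$.

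**Key words.** inexact Krylov subspace methods, truncated FOM, relaxation, lower bounds, reduced Hessian

## 1. Introduction

Eliminating the state and the adjoint from a linear-quadratic parabolic control problem leaves a symmetric positive definite system $Hu=b$. Each product with $H$ requires two time integrations, and each stored vector is a space-time field. Du, Sarkis, Schaerer, and Szyld [4] reduce both costs. They replace the integrations by a few parareal sweeps, and they orthogonalize each new basis vector against only the last $q$ vectors (their $m_T$). The resulting truncated inexact FOM is called TIFOM.

Normalize the initial residual to have norm one. At step $j$, TIFOM multiplies by $H+D_j$, where

$$\|D_j\|\le \ell\,\frac{\epsilon}{\|\tilde r_{j-1}\|}\tag{1.1}$$

and $\tilde r_{j-1}$ is the computed residual. According to [4, Theorem 3.2], which is taken from Simoncini and Szyld [14], the true and computed residuals at step $m$ differ by at most $\epsilon$ if

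$$\ell=\sigma_m(V_m)\,\sigma_m(H_m)/m .\tag{1.2}$$

Here $V_m$ is the basis, $H_m$ is the Hessenberg matrix, and $\sigma_m$ is the smallest singular value.

The value (1.2) is not available in advance, so the constants in [4] are found by trial. The theorem does not say that $\tilde r_m$ ever becomes small. Moreover, $\sigma_m(V_m)$ deteriorates when orthogonality is lost, which leads to the conclusion in [4, Remark 3.3] that more truncation permits less inexactness.

In this paper we determine how far (1.2) can be improved in the worst case. Let $\ell^*(\kappa,\epsilon,q)$ be the supremum of those $\ell$ for which (1.1) guarantees termination with a residual gap of at most $\epsilon$, for every symmetric $H$ with spectrum in $[1,\kappa]$. For $\kappa\ge9$, $\epsilon<1/2$, and $2\le q\le\infty$, we prove that

$$\frac{1}{7000\,\kappa^{1/4}+5\log(1/\epsilon)}\le\ell^*(\kappa,\epsilon,q)\le\frac{17}{\kappa^{1/4}+\log(1/\epsilon)} .\tag{1.3}$$

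For every fixed $\kappa>1$ we also prove that, uniformly in $q$,

$$\lim_{\epsilon\to0}\ \ell^*(\kappa,\epsilon,q)\log\frac1\epsilon=\Gamma(\kappa):=\sqrt\kappa\,\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.\tag{1.4}$$

Thus truncation changes the worst-case relaxation constant by at most an absolute factor, and in the limit (1.4) not at all. For comparison, consider a run with $\sigma_m(H_m)$ of order one and with the $m\asymp\sqrt\kappa\log(1/\epsilon)$ steps of the usual conjugate gradient (CG) estimate. There (1.2) is of order $\sigma_m(V_m)/(\sqrt\kappa\log(1/\epsilon))$.

Rules of the form (1.1) were proposed by Bouras and Frayssé [1], and their residual gap was analyzed in [14, 17]. Gratton et al. [6] bound the gap in the energy norm by dividing an error budget among the steps. Convergence has been proved for relaxed GMRES with full orthogonalization [5], and for methods in which the preconditioner rather than the matrix is inexact [8, 10]. The delay caused by a nonorthogonal basis is studied in [15].

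For $q=2$, TIFOM is a perturbed Lanczos process, so the theory of Paige [11, 12] and Greenbaum [7], recently simplified by Chen [2], applies. That theory needs no global orthogonality, but it loses powers of the number of steps. We know of no earlier a priori convergence theorem under (1.1) that covers every $q$, and of no matching examples.

In the next section we define the method and the quantity $\ell^*$. Section 3 contains the convergence theory, a smoothed variant, and the application to parareal. In Section 4 we construct the examples that complete the proofs of (1.3) and (1.4).

## 2. The truncated inexact method

Throughout, $H$ is real symmetric with spectrum in $[1,\kappa]$, the residual $r_0=b-Hu_0$ has norm one, $0<\epsilon<1$, and $2\le q\le\infty$. For a spectrum in $[\lambda,\lambda\kappa]$, multiply $\ell$ by $\lambda$. We write $L=\log(1/\epsilon)$, and $\|\cdot\|_*$ denotes the trace norm. All operations other than products with $H$ are exact.

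Let $v_1=r_0$, $f_j=D_jv_j$, and $I_j=\{i:\max(1,j-q+1)\le i<j\}$. Step $j$ orthogonalizes the inexact product against the last $q$ vectors:

$$Hv_j+f_j=\sum_{i\in I_j\cup\{j\}}h_{ij}v_i-\beta_jv_{j+1},\qquad\beta_j\ge0 .\tag{2.1}$$

The minus sign only fixes the orientation of $v_{j+1}$. Any $q+1$ consecutive basis vectors are orthonormal. The process ends if $\beta_j=0$. Terms with the factor $\beta_j$ are then read as zero, as are terms with the factor $\beta_0:=0$.

Let $V_k=[v_1,\dots,v_k]$, and let $H_k$ be the $k\times k$ Hessenberg matrix with entries $h_{ij}$ and subdiagonal $-\beta_j$. The iterate is $u_k=u_0+V_kx_k$, where $x_k=H_k^{-1}e_1$. Its computed residual $\tilde r_k$ and true residual $r_k=b-Hu_k$ satisfy

$$\tilde r_k=\beta_k(e_k^Tx_k)v_{k+1},\qquad r_k-\tilde r_k=\sum_{j\le k}(e_j^Tx_k)f_j,\tag{2.2}$$

with $\tilde r_0=r_0$. A run stops at the first $m$ with $\|\tilde r_m\|\le\epsilon$.

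**Definition 2.1.** A number $\ell\ge0$ is *safe* for $(\kappa,\epsilon,q)$ if the following holds in every dimension, for every $H$ and $r_0$ as above, and for all errors obeying (1.1): every $H_k$ is nonsingular, the run stops at some step $m$, and $\|r_m-\tilde r_m\|\le\epsilon$. The supremum of the safe values is $\ell^*(\kappa,\epsilon,q)$.

The safe values form an interval, and each of them guarantees $\|r_m\|\le2\epsilon$.

We recall some standard facts about Hessenberg matrices; cf. [13, 17]. Put

$$\tilde w_1=1,\qquad \tilde w_{j+1}=\frac{\det H_j}{\beta_1\cdots\beta_j},\qquad\tilde\omega_k^2=\sum_{j\le k}\tilde w_j^2 .$$

By Cramer's rule, $\tilde r_{j-1}=v_j/\tilde w_j$. Hence (1.1) gives

$$\|f_j\|\le\ell\epsilon|\tilde w_j|.\tag{2.3}$$

Conversely, any such $f_j$ arises from the admissible matrix $D_j=f_jv_j^T$.

If $x_{j-1}$ is padded with zeros, then $H_kx_{j-1}=e_1-e_j/\tilde w_j$ for $j\le k$, where $x_0=0$. Multiplying by $e_j^TH_k^{-1}$ gives $(H_k^{-1})_{jj}=\tilde w_j\,e_j^Tx_k$. Therefore

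$$\|r_k-\tilde r_k\|\le\ell\epsilon\sum_{j\le k}|(H_k^{-1})_{jj}|.\tag{2.4}$$

## 3. Convergence for every truncation parameter

We compare $H_k$ with the symmetric tridiagonal matrix $T_k$ that has diagonal $\alpha_j=v_j^THv_j$ and off-diagonal $-\beta_j$. We must show that $T_k$ stays positive definite and that $H_k-T_k$ is small relative to it. Neither argument uses a bound on $\sigma_k(V_k)$.

### 3.1. Jacobi matrices

In this subsection $T_N$ is any positive definite tridiagonal matrix with diagonal $\alpha_j$ and off-diagonal $-\beta_j<0$, and $T_j$ denotes its leading block. Define

$$d_1=\alpha_1,\quad d_{j+1}=\alpha_{j+1}-\frac{\beta_j^2}{d_j},\qquad w_1=1,\quad w_{j+1}=\frac{d_jw_j}{\beta_j}=\frac{\det T_j}{\beta_1\cdots\beta_j},$$

and put $\omega_j^2=\sum_{i\le j}w_i^2$ and $\tau_j=w_j/\omega_j$. Since $w_j^2=\omega_j^2-\omega_{j-1}^2$, comparison with an integral gives

$$\sum_{j\le k}\tau_j^2\le1+2\log\omega_k,\qquad\sum_{j\le k}\omega_j^p\tau_j^2\le\frac2p\,\omega_k^p\quad(0<p\le2).\tag{3.1}$$

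Let $w^{(j)}=(w_1,\dots,w_j,0,\dots,0)^T$. The first $j-1$ entries of $T_Nw^{(j)}$ vanish, and the $j$th is $d_jw_j$. So the upper triangular matrix $Z_N$ with columns $w^{(j)}/(w_j\sqrt{d_j})$ satisfies $Z_N^TT_NZ_N=I$. It follows that

$$T_N^{-1}=Z_NZ_N^T,\qquad (T_N^{-1})_{jj}=w_j^2\sum_{i=j}^N\frac1{d_iw_i^2}.\tag{3.2}$$

**Lemma 3.1.** *If the spectrum of $T_N$ lies in $[1/2,2\kappa]$, then, for indices not exceeding $N$,*

$$(T_N^{-1})_{jj}\le2\tau_j^2,\qquad\omega_{j+n}\ge\cosh(n/\sqrt\kappa)\,\omega_j,\qquad\omega_k\le2\kappa^{1/4}\max_{j\le k}w_j .\tag{3.3}$$

*Proof.* By (3.2),
$$2\omega_j^2\ge\|Z_N^Tw^{(j)}\|^2\ge\omega_j^4\sum_{i\ge j}(d_iw_i^2)^{-1},$$
which gives the first inequality.

Let $P$ be a polynomial of degree $n$ with $P(0)=1$. The vector $P(T_N)w^{(j)}$ is supported on the first $j+n$ indices. Its inner product with $w^{(N)}$ is $\omega_j^2$, because $T_Nw^{(N)}$ is a multiple of $e_N$. Hence $\omega_j\le\omega_{j+n}\|P(T_N)\|$. The scaled Chebyshev polynomial for $[1/2,2\kappa]$ gives the second inequality.

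Finally, take $n=\lceil\sqrt\kappa\rceil\le2\sqrt\kappa$, and set $\omega_i=0$ for $i\le0$. Since $\cosh^21>2$,
$$\omega_k^2\le2(\omega_k^2-\omega_{k-n}^2)\le2n\max_{j\le k}w_j^2 .\qquad\square$$

### 3.2. Reduction to a three-term recurrence

For a run of TIFOM, define $g_j$ by

$$Hv_j+g_j=-\beta_{j-1}v_{j-1}+\alpha_jv_j-\beta_jv_{j+1}.\tag{3.4}$$

Then $g_j\perp v_j$. Put $s_{ij}=v_i^Tg_j$ for $i\in I_j$, and $s_{ij}=0$ otherwise. Let $f_j^\perp$ be the component of $f_j$ orthogonal to the $v_i$ with $i\in I_j\cup\{j\}$. Subtracting (3.4) from (2.1) shows that

$$g_j=f_j^\perp+\sum_{i\in I_j}s_{ij}v_i,\qquad(H_k-T_k)_{ij}=v_i^Tf_j-s_{ij}\quad(i\in I_j\cup\{j\}).\tag{3.5}$$

The other entries of $H_k-T_k$ vanish.

The coefficients $s_{ij}$ carry old errors into later steps, so $g_j$ can be much larger than $f_j$. The next lemma bounds this feedback independently of $q$ and of the number of steps.

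**Lemma 3.2.** *Suppose that $T_k$ is positive definite and that $\|f_j\|\le\delta w_j$ for $j\le k$. Then*

$$\sum_{j\le k}\tau_j\Big(\|f_j\|+\sum_i|s_{ij}|\tau_i\Big)\le12\,\delta\,\omega_k .$$

*Proof.* For $i\in I_j$, equation (3.4) and local orthogonality give
$$v_i^Tg_j=(T_k)_{ij}-v_i^THv_j=v_j^Tg_i .$$
Hence, by (3.5) and Bessel's inequality,

$$\|g_j\|^2\le\|f_j\|^2+\sum_is_{ij}^2,\qquad\sum_js_{ij}^2\le\|g_i\|^2 .\tag{3.6}$$

Let $B$ be a set of at most $q$ consecutive indices, ending at $l\le k$. Sum the first inequality of (3.6) over $j\le l$. By the second, the terms $s_{ij}^2$ with $i<\min B$ add up to at most $\sum_{i<\min B}\|g_i\|^2$, which cancels against the left side. This leaves
$$\sum_{j\in B}\|g_j\|^2\le\delta^2\omega_l^2+\sum_{i,j\in B}s_{ij}^2 .$$
The last sum equals $\frac12\sum_{i,j\in B}(v_i^Tg_j)^2$, which is at most $\frac12\sum_{j\in B}\|g_j\|^2$. Thus

$$\sum_{j\in B}\|g_j\|^2\le2\delta^2\omega_l^2 .\tag{3.7}$$

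Partition $\{1,\dots,k\}$ into consecutive blocks $B$ of length $q$, the last possibly shorter. Inequality (3.7) applies to every initial segment of a block, and $1/\omega_i$ is decreasing. Summation by parts and (3.1) therefore give, for each block,
$$\sum_{i\in B}\frac{\|g_i\|^2}{\omega_i}\le2\delta^2\sum_{i\le k}\frac{w_i^2}{\omega_i}\le4\delta^2\omega_k .$$

Put $p_B=\sum_{i\in B}\omega_i^{1/2}\tau_i^2$, and let $B^+$ be the next block, which is empty if $B$ is the last. If $i\in B$ and $s_{ij}\ne0$, then $j\in B\cup B^+$, $j>i$, and $\omega_i\le(\omega_i\omega_j)^{1/2}$. The Cauchy–Schwarz inequality and (3.6) give
$$\sum_{i\in B}\sum_{j\le k}|s_{ij}|\tau_i\tau_j\le2\delta\,\omega_k^{1/2}\big(\tfrac12p_B^2+p_Bp_{B^+}\big)^{1/2}.$$

By Cauchy–Schwarz again, the sum of the last factor over all blocks is at most $\sqrt{3/2}\sum_Bp_B$. By (3.1), $\sum_Bp_B\le4\omega_k^{1/2}$. So $\sum_{i,j}|s_{ij}|\tau_i\tau_j\le10\delta\omega_k$. Finally, (3.1) gives $\sum_j\tau_j\|f_j\|\le2\delta\omega_k$. $\square$

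### 3.3. Positivity without global orthogonality

The next proof follows a rank-two modification of the coefficient matrix whose spectrum would be conserved in the absence of errors. Such isospectral modifications are familiar from the discrete Neumann system [9]. The product of reflections that we use is related to the unitary constructions in [2, 12].

**Lemma 3.3.** *Let $A$ be symmetric positive definite. Let the unit vectors $v_j$ satisfy $v_j\perp v_{j+1}$ and*
$$Av_j+g_j=-\beta_{j-1}v_{j-1}+\alpha_jv_j-\beta_jv_{j+1},\qquad\alpha_j=v_j^TAv_j\qquad(j\le N),$$
*with $\beta_1,\dots,\beta_{N-1}>0$ and $\beta_N\ge0$. Suppose that $g_j=f_j^\perp+\sum_{i<j}s_{ij}v_i$, where $v_i,\dots,v_j$ are orthonormal whenever $s_{ij}\ne0$. Put $a_j=v_j^TA^{-1}v_j$, and assume that*

$$\Theta(A):=\sum_{j\le N}\sqrt{a_j}\Big(\|A^{-1}\|^{1/2}\|f_j^\perp\|+\sum_i|s_{ij}|\sqrt{a_i}\Big)\le\frac1{50}.$$

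*Then $T_N$ is positive definite, and*

$$\frac{a_j}{w_j^2}-\frac{a_{j+1}}{w_{j+1}^2}\le\frac{1.1}{d_jw_j^2}\qquad(j\le N).\tag{3.8}$$

*The second term on the left is omitted if $\beta_j=0$.*

*Proof.* **First part** (an almost conserved determinant). Define
$$A_j=A+2\beta_j(v_{j+1}v_j^T+v_jv_{j+1}^T),\qquad\Delta_j=\frac{\det A_j}{\det A},\qquad W_j=I-2v_jv_j^T .$$
We have $A_jv_j=\alpha_jv_j+y$, where $y=\beta_jv_{j+1}-\beta_{j-1}v_{j-1}-g_j$ is orthogonal to $v_j$. Therefore
$$W_jA_jW_j=A_j-2(yv_j^T+v_jy^T)=A_{j-1}+2(g_jv_j^T+v_jg_j^T).$$

Put $Q_j=W_1\cdots W_j$, $\hat v_j=Q_{j-1}v_j$, and $\hat g_j=Q_{j-1}g_j$. If $s_{ij}\ne0$, then $Q_{j-1}v_i=-\hat v_i$. Since $A_0=A$, we obtain

$$Q_jA_jQ_j^T=A+2\sum_{l\le j}(\hat g_l\hat v_l^T+\hat v_l\hat g_l^T),\qquad\hat g_l=Q_{l-1}f_l^\perp-\sum_is_{il}\hat v_i .\tag{3.9}$$

We claim that $X_j=A^{-1/2}Q_jA_jQ_j^TA^{-1/2}-I$ satisfies $\|X_j\|_*\le0.1$. The claim implies that $A_j$ is positive definite and that $0.9\le\Delta_j\le e^{0.1}$. It holds for $j=0$. Assume it for all indices below $j$, and let $l\le j$.

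The matrices $A_{l-1}$ and $A$ have the same compression to the orthogonal complement of $v_l$. Cramer's rule thus gives $v_l^TA_{l-1}^{-1}v_l=a_l/\Delta_{l-1}$. Since $Q_{l-1}A_{l-1}Q_{l-1}^T\preceq1.1A$,
$$\hat v_l^TA^{-1}\hat v_l\le1.1\,v_l^TA_{l-1}^{-1}v_l\le\tfrac54a_l .$$
Inserting this in (3.9) gives $\|X_j\|_*\le4\cdot\frac54\Theta(A)\le0.1$, which proves the claim. In particular, $|\sqrt{\Delta_j}-1|\le0.06$.

**Second part** (the pivots). Put $c_j=1+2\beta_jv_j^TA^{-1}v_{j+1}$. The two eigenvalues of $A^{-1}A_j$ that may differ from one are $c_j\pm2\beta_j\sqrt{a_ja_{j+1}}$, and both are positive. Hence

$$\Delta_j=c_j^2-4\beta_j^2a_ja_{j+1},\qquad c_j\ge\sqrt{\Delta_j}.\tag{3.10}$$

Multiplying the recurrence by $v_j^TA^{-1}$ gives

$$2\alpha_ja_j=c_{j-1}+c_j+2\zeta_j,\qquad\zeta_j=v_j^TA^{-1}g_j,\qquad\sum_j|\zeta_j|\le\Theta(A).\tag{3.11}$$

As long as the pivots $d_j$ are positive, define $\mu_j$ and $\nu_j$ by

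$$2a_jd_j=c_j+\mu_j,\qquad 2a_{j+1}\beta_j^2/d_j=c_j-\nu_j .\tag{3.12}$$

By (3.11), $\mu_1=1+2\zeta_1$ and $\mu_{j+1}=\nu_j+2\zeta_{j+1}$. By (3.10), $(c_j+\mu_j)(c_j-\nu_j)=c_j^2-\Delta_j$, that is,
$$\nu_j-\sqrt{\Delta_j}=\frac{c_j-\sqrt{\Delta_j}}{c_j+\mu_j}\,\big(\mu_j-\sqrt{\Delta_j}\big).$$
So $\nu_j$ lies between $\mu_j$ and $\sqrt{\Delta_j}$ whenever $\mu_j>0$. Induction gives
$$\max(|\mu_j-1|,|\nu_j-1|)\le0.06+2\sum_{i\le j}|\zeta_i|\le0.1,$$
and each pivot is positive by (3.12). The left side of (3.8) equals $(\mu_j+\nu_j)/(2d_jw_j^2)$, and (3.8) follows. $\square$

Without errors, the last identity is the Hestenes–Stiefel formula for the energy norm of the CG error. Its persistence under local orthogonality is the theme of [16]. We next continue the recurrence without errors, an idea due to Greenbaum [7].

From now on, $a_j=v_j^TH^{-1}v_j$. After $k\ge0$ steps of TIFOM, put
$$\Theta_k=\sum_{j\le k}\sqrt{a_j}\Big(\|f_j\|+\sum_i|s_{ij}|\sqrt{a_i}\Big).$$

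**Corollary 3.4.** *If $\Theta_k\le1/100$ and $v_{k+1}$ exists, then $T_{k+1}$ has spectrum in $[1/2,2\kappa]$, and $\sqrt{a_j}\le\frac32\tau_j$ for $j\le k+1$.*

*Proof.* For $j>k$, continue (3.4) with $g_j=0$ and $\alpha_j=v_j^THv_j$, either indefinitely or until $\beta_j=0$. Consecutive vectors remain orthogonal, and $T_{k+1}$ is unchanged.

Since $(H-\frac12I)^{-1}\preceq2H^{-1}$, we have $\Theta(H-\frac12I)\le2\Theta_k$. Lemma 3.3 gives $T_N\succ\frac12I$ for every available $N$. The matrix $2\operatorname{diag}(T_N)-T_N$ is similar to $T_N$ by a change of signs, so $T_N\preceq2\operatorname{diag}(T_N)\preceq2\kappa I$.

Now apply Lemma 3.3 to $A=H$. Summing (3.8) and using (3.2) and (3.3), we find
$$a_j\le2.2\,\tau_j^2+w_j^2/w_{N+1}^2 .$$
If the continuation ends at $N$, the last term is absent. Otherwise, $\omega_N$ grows exponentially by (3.3), so the last term tends to zero along a subsequence. $\square$

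### 3.4. The convergence theorem

For positive definite $T_k$, define
$$Y_k=Z_k^T(H_k-T_k)Z_k,\qquad\Psi_k=\frac94\sum_{j\le k}\tau_j\Big(\|f_j\|+\sum_i|s_{ij}|\tau_i\Big).$$
Since $Z_k$ is upper triangular, $Y_j$ is the leading block of $Y_k$. The ratios $\pi_j=\tilde w_j/w_j$ satisfy $\pi_1=1$ and $\pi_{j+1}=\det(I+Y_j)$. We use the latter formula as a definition if $\beta_j=0$.

Expand these determinants in principal minors. The principal minors of order $n$ are the diagonal entries of the $n$th compound matrix of $Y_k$, whose trace norm is at most $\|Y_k\|_*^n/n!$. It follows that

$$\sum_{j\le k}|\pi_{j+1}-\pi_j|\le e^{\|Y_k\|_*}-1 .\tag{3.13}$$

**Proposition 3.5.** *Suppose that $k$ steps obeying (1.1) have been performed and that $\ell\epsilon\tilde\omega_k\le1/3000$. Then $T_k$ has spectrum in $[1/2,2\kappa]$, the matrix $H_k$ is nonsingular, and*

$$\max(\Theta_k,\|Y_k\|_*)\le\Psi_k\le30\,\ell\epsilon\tilde\omega_k\le\tfrac1{100},\qquad|\pi_j-1|\le0.02\quad(j\le k+1).\tag{3.14}$$

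*Moreover,*

$$\|r_k-\tilde r_k\|\le\frac{\ell\epsilon\operatorname{tr}T_k^{-1}}{1-\Psi_k}\le2.03\,\ell\epsilon\,(1+2\log\omega_k).\tag{3.15}$$

*Proof.* We use induction on $k$, starting from $\Theta_0=0$ and $\pi_1=1$. By Corollary 3.4 at step $k-1$, the spectral bound for $T_k$ holds and $\sqrt{a_j}\le\frac32\tau_j$ for $j\le k$. Thus $\Theta_k\le\Psi_k$.

By (2.3) and the bounds on $\pi_1,\dots,\pi_k$, Lemma 3.2 applies with $\delta=1.02\,\ell\epsilon$, and $\omega_k\le\tilde\omega_k/0.98$. Hence $\Psi_k\le27\delta\omega_k\le30\,\ell\epsilon\tilde\omega_k$.

By (3.5), $H_k-T_k$ is the sum of $(-s_{ij})$ and a matrix whose $j$th column has norm at most $\|f_j\|$. Also $\|Z_k\|^2\le2$ and $\|Z_k^Te_j\|^2\le2\tau_j^2$. Therefore
$$\|Y_k\|_*\le2\sum_j\tau_j\|f_j\|+2\sum_{i,j}|s_{ij}|\tau_i\tau_j\le\Psi_k .$$

The bound on $\pi_{k+1}$ now follows from (3.13). Finally, $H_k^{-1}=Z_k(I+Y_k)^{-1}Z_k^T$, so $|(H_k^{-1})_{jj}|\le(T_k^{-1})_{jj}/(1-\Psi_k)$. Combining this with (2.4), (3.3), and (3.1) proves (3.15). $\square$

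**Theorem 3.6.** *Let $H$ be symmetric with spectrum in $[1,\kappa]$, let $2\le q\le\infty$, and let $\ell\le\kappa^{-1/4}/7000$. In every run obeying (1.1), all $H_k$ are nonsingular, and the run stops at a step $m$ with*

$$m\le1+\sqrt\kappa\,\log\frac{5\kappa^{1/4}}\epsilon,\qquad\|r_m-\tilde r_m\|\le5\,\ell\epsilon\log\frac{4\kappa^{1/4}}\epsilon .$$

*In particular, $\ell=1/(7000\kappa^{1/4}+5L)$ is safe.*

*Proof.* Suppose that the run reaches step $k$ and that the hypothesis of Proposition 3.5 held at all earlier steps. Since the run has not stopped, $|\tilde w_j|<1/\epsilon$, and hence $w_j\le1/(0.98\epsilon)$, for $j\le k$. Corollary 3.4 at step $k-1$ allows us to apply Lemma 3.1 to $T_k$. This gives

$$\max(\omega_k,\tilde\omega_k)\le2.1\,\kappa^{1/4}/\epsilon .\tag{3.16}$$

Thus $\ell\epsilon\tilde\omega_k\le2.1/7000<1/3000$, and the hypothesis holds at step $k$ as well.

By (3.3), $\omega_k\ge\cosh((k-1)/\sqrt\kappa)$, so (3.16) bounds the number of steps. The bound on the gap follows from (3.15) and (3.16). $\square$

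### 3.5. The leading constant

To obtain the constant in (1.4), we need a better estimate of the trace in (3.15).

**Lemma 3.7.** *Let $T_m$ be as in Section 3.1, with spectrum in $[\lambda,\lambda\chi]$, where $\lambda>0$ and $\chi>1$. Then*
$$\lambda\operatorname{tr}T_m^{-1}\le1+\frac{\log w_m+\frac12\log\chi+1}{\Gamma(\chi)} .$$

*Proof.* Put $t_j=(T_m^{-1})_{jj}$ and $t=\sum_jt_j$. Apply (3.9)–(3.12) with $A=T_m$, $v_j=e_j$, $g_j=0$, and $\beta_m=0$. Then $\Delta_j=\mu_j=\nu_j=1$, $c_0=c_m=1$, and $2\alpha_jt_j=c_{j-1}+c_j$. For $j<m$ we have
$$2\beta_j\sqrt{t_jt_{j+1}}=\sqrt{c_j^2-1},\qquad\frac{t_j/w_j^2}{t_{j+1}/w_{j+1}^2}=\frac{c_j+1}{c_j-1}.$$

Let $y_j=c_j-\sqrt{c_j^2-1}\in(0,1)$ for $1\le j<m$. The last ratio equals $\big((1+y_j)/(1-y_j)\big)^2$. Since $t_1/t_m\le\chi$, multiplying these ratios gives

$$4\sum_j\operatorname{artanh}y_j\le2\log w_m+\log\chi .\tag{3.17}$$

Testing the spectral bounds on the vectors $(\sqrt{t_j})_j$ and $((-1)^j\sqrt{t_j})_j$ gives
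$$\lambda t\le1+\sum_jy_j,\qquad1+\sum_jy_j^{-1}\le\lambda\chi t .$$
In particular, $\sum_j(y_j^{-1}-\chi y_j)\le\chi-1$.

The series $\Gamma(x)=2\sum_{n\ge0}x^{-n}/(2n+1)$ shows that $\Gamma$ is convex and decreasing on $(1,\infty)$, and that $(\chi-1)|\Gamma'(\chi)|\le1$. Its tangent at $\chi$ gives
$$2\operatorname{artanh}y=y\,\Gamma(y^{-2})\ge y\,\Gamma(\chi)+\Gamma'(\chi)(y^{-1}-\chi y).$$
Summing, we get $2\sum_j\operatorname{artanh}y_j\ge\Gamma(\chi)(\lambda t-1)-1$. Together with (3.17), this proves the lemma. $\square$

**Theorem 3.8.** *Fix $\kappa>1$ and $0<c<\Gamma(\kappa)$. There is an $\epsilon_0(\kappa,c)>0$ such that $\ell=c/L$ is safe for all $\epsilon<\epsilon_0$ and all $2\le q\le\infty$.*

*Proof.* For small $\epsilon$, Theorem 3.6 applies. At the last step, (3.14) and (3.16) give $\Theta_m\le\Psi_m\le63\,\ell\kappa^{1/4}$, which tends to zero with $\epsilon$.

Fix $\eta\in(0,1)$ so small that $c<(1-\eta)\Gamma(\chi)$, where $\chi=(\kappa+\eta)/(1-\eta)$. Apply Lemma 3.3 to $A=H-(1-\eta)I$, and also to $A=(\kappa+\eta)I-H$ with the vectors $(-1)^jv_j$. In both cases $A^{-1}\preceq\eta^{-1}I\preceq(\kappa/\eta)H^{-1}$. Hence $\Theta(A)\le(\kappa/\eta)\Theta_m\le1/50$ for small $\epsilon$, and the spectrum of $T_m$ lies in $[1-\eta,\kappa+\eta]$.

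Since $w_m\le1/(0.98\epsilon)$, Lemma 3.7 and (3.15) give
$$\frac{\|r_m-\tilde r_m\|}{\epsilon}\le\frac{c}{(1-\eta)\Gamma(\chi)}+o(1),$$
uniformly over $q$ and over all runs. The right side is eventually less than one. $\square$

### 3.6. Residual smoothing

The factor $\kappa^{1/4}$ entered only through (3.16). It reflects the distance between Galerkin and minimal residual norms; cf. [3]. This suggests the quasi-minimal residual smoothing of Zhou and Walker [18],
$$\bar u_k=\tilde\omega_{k+1}^{-2}\sum_{j=0}^k\tilde w_{j+1}^2u_j ,$$
which can be updated with one extra stored vector. We keep the rule (1.1), but stop at the first $m$ with $\tilde\omega_{m+1}\ge1/\epsilon$. If $\beta_m=0$, we stop and set $\bar u_m=u_m$.

**Theorem 3.9.** *Let $H$ be symmetric with spectrum in $[1,\kappa]$, let $2\le q\le\infty$, and let $\ell\le1/(3000+7L)$. Every smoothed run obeying (1.1) is well defined, stops at a step $m\le1+\sqrt\kappa\log(3/\epsilon)$, and satisfies $\|b-H\bar u_m\|\le2\epsilon$.*

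*Proof.* At every step $k$ that is performed, $\tilde\omega_k<1/\epsilon$. So Proposition 3.5 applies and $\omega_k\le1/(0.98\epsilon)$. The bound on $m$ follows from (3.3).

By (3.15), each residual gap is at most $\ell\epsilon(3+5L)\le5\epsilon/7$, and the same holds for any convex combination of the gaps. This settles the case $\beta_m=0$. Otherwise, the computed residual of $\bar u_m$ is $\tilde\omega_{m+1}^{-2}\sum_{j\le m+1}\tilde w_jv_j$, and it suffices to prove that

$$\Big\|\sum_{j\le m+1}\tilde w_jv_j\Big\|\le1.2\,\tilde\omega_{m+1}.\tag{3.18}$$

Let $P_k=\sum_{j\le k}w_jv_j$. For $k\le m$, equation (3.4) gives
$$HP_k+\sum_{j\le k}w_jg_j=\beta_k(w_{k+1}v_k-w_kv_{k+1}).$$
Multiply by $v_{k+1}^TH^{-1}$ and use (3.12) with $A=H$ to obtain
$$v_{k+1}^TP_k=\tfrac12(\nu_k-1)w_{k+1}-\sum_{j\le k}w_j\,v_{k+1}^TH^{-1}g_j .$$

By Corollary 3.4, (3.5), and $w_j\tau_{k+1}\le w_{k+1}\tau_j$, the last sum is at most $\Psi_mw_{k+1}$ in modulus. Hence $|v_{k+1}^TP_k|\le0.06\,w_{k+1}$. Induction gives $\|P_k\|^2\le1.12\,\omega_k^2$ for $k\le m+1$.

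Since $\tilde w_j=\pi_jw_j$, summation by parts with (3.13) and (3.14) bounds the left side of (3.18) by $1.04\sqrt{1.12}\,\omega_{m+1}\le1.2\,\tilde\omega_{m+1}$. $\square$

**Remark 3.10.** These theorems give an a priori choice of the number of parareal sweeps. In the notation of [4], take
$$H=G^{-1/2}(G+N^TE^{-T}KE^{-1}N)G^{-1/2},\qquad\kappa=1+4(t_f-t_0)\frac{\alpha(t_f-t_0)+\beta}{\gamma}.$$
With $\hat k$ coarse intervals and $\rho=0.2984256075$, the estimates [4, (3.27), (3.28)] state that
$$\|\hat K^{1/2}E^{-1}NG^{-1/2}\|^2\le\kappa-1,\qquad\|\hat K^{1/2}(E_n^{-1}-E^{-1})NG^{-1/2}\|^2\le(\kappa-1)\hat k\rho^{2n}.$$
So the spectrum of $H$ lies in $[1,\kappa]$. If the state and the adjoint each receive at least $n$ sweeps and $\hat k^{1/2}\rho^n\le1$, then $\|D_j\|\le3\kappa\hat k^{1/2}\rho^n$. It therefore suffices to take
$$n\ge\log\Big(\frac{3\kappa\hat k^{1/2}\|\tilde r_{j-1}\|}{\ell\epsilon}\Big)\Big/\log\frac1\rho$$
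at step $j$, with $\ell$ from Theorem 3.6 or 3.9. The same choice serves every $q$, and the two sweep counts need not be equal.

## 4. Examples that limit the relaxation

Both examples use the Jacobi matrices associated with the Chebyshev rate of CG. For $\chi>1$, put $\theta=(\sqrt\chi+1)/(\sqrt\chi-1)$. Assume that $\epsilon<1/\theta$, and define $m\ge2$ by

$$\theta^{m-1}<1/\epsilon\le\theta^m .\tag{4.1}$$

Let $J(\chi,c)$ be $(\chi-1)/4$ times the $m\times m$ tridiagonal matrix with off-diagonal $-1$ and diagonal
$$(\theta,\ \theta+\theta^{-1},\ \dots,\ \theta+\theta^{-1},\ c).$$
For any positive multiple of this matrix, and any $c$, we have $w_j=\theta^{j-1}$ for $j\le m$. Write $w=(w_1,\dots,w_m)^T$.

Let $T$ be such a multiple, assumed nonsingular, and let $\mathcal E$ be symmetric. Take
$$H=T-\mathcal E,\qquad u_0=0,\qquad b=e_1,\qquad f_j=\mathcal Ee_j .$$
For every $q\ge2$, the method then produces $v_j=e_j$, and $H_k$ is the leading block of $T$. By (4.1), it stops at step $m$, with
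$$\tilde r_m=0,\qquad u_m=T^{-1}e_1,\qquad r_m=\mathcal Eu_m .$$
The errors are admissible if $\|\mathcal Ee_j\|\le\ell\epsilon w_j$ for all $j$.

**Example 1. False convergence at $\ell=4\kappa^{-1/4}$.** Let $\chi=\kappa\ge9$ and $\epsilon<1/2$, and put $T^0=J(\kappa,\theta^{-1})$. Then $T^0=\frac{\kappa-1}4C^TC$, where $C$ has the $m-1$ rows $\theta^{1/2}e_j^T-\theta^{-1/2}e_{j+1}^T$. The kernel of $T^0$ is spanned by $w$. Its other eigenvalues are those of the Toeplitz matrix $\frac{\kappa-1}4CC^T$, and they lie in $[1,\kappa]$ by Gershgorin's theorem.

For $t>0$, set
$$H=T^0+\frac{ww^T}{\omega_m^2},\qquad T=T^0+te_me_m^T .$$
Then $H$ has spectrum in $[1,\kappa]$, the matrix $T$ is positive definite, and $\|\mathcal Ee_j\|\le w_j/\omega_m+t$. Since $\theta^2-1\le9/\sqrt\kappa$,
$$\omega_m^2=\frac{\theta^{2m}-1}{\theta^2-1}\ge\frac{\sqrt\kappa}{12\,\epsilon^2}.$$
Thus the errors are admissible with $\ell=4\kappa^{-1/4}$ for all small $t$.

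Multiplying $Tu_m=e_1$ by $w^T$ gives $e_m^Tu_m=1/(tw_m)$. Consequently $\|r_m\|\ge\|u_m\|-1\to\infty$ as $t\to0$. The method reports a zero residual while the true residual is arbitrarily large.

**Example 2. Accumulation of the residual gap.** Choose $\lambda$ and $\chi>1$ with

$$1+\ell\le\lambda,\qquad\lambda\chi+\ell\le\kappa,\tag{4.2}$$

and let $T=\lambda J(\chi,\theta)$. By Gershgorin's theorem, its spectrum lies in $[\lambda,\lambda\chi]$. Direct substitution shows that
$$e_j^TT^{-1}e_1=\frac{\theta^{1-j}}{\lambda\sqrt\chi}.$$

Let $n\ge1$ be the least integer with $\theta^{2n-2}(\theta^2-1)\ge1$, and suppose that $m>n$. Put
$$z=\ell\epsilon\sum_{j\le m-n}w_je_j,\qquad\mathcal E=e_mz^T+ze_m^T .$$
The choice of $n$ gives $\|\mathcal E\|=\|z\|\le\ell\epsilon w_m\le\ell$. Hence the errors are admissible, and by (4.2) the spectrum of $H=T-\mathcal E$ lies in $[1,\kappa]$. The last entry of $r_m$ is $z^Tu_m$, so

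$$\|r_m-\tilde r_m\|\ge\ell\epsilon\,\frac{m-n}{\lambda\sqrt\chi},\qquad m\ge\frac L{\log\theta}.\tag{4.3}$$

**Theorem 4.1.** *For $\kappa\ge9$, $0<\epsilon<1/2$, and $2\le q\le\infty$, the bounds (1.3) hold. For every fixed $\kappa>1$, the limit (1.4) holds uniformly in $2\le q\le\infty$.*

*Proof.* The lower bound in (1.3) is Theorem 3.6. Example 1 gives $\kappa^{1/4}\ell^*\le4$, so for the upper bound it remains to show that $L\ell^*\le13$.

If $L\le5\log3$, this follows from $\ell^*\le4/\sqrt3$. Otherwise, use Example 2 with $\lambda=2$ and $\chi=4$. Then $\theta=3$, $n=1$, $m\ge6$, and (4.2) holds for $\ell\le1$. By (4.3), no $\ell\in(4/(m-1),1]$ is safe. Hence $\ell^*\le4/(m-1)\le6/L$.

For (1.4), Theorem 3.8 shows that the lower limit is at least $\Gamma(\kappa)$, uniformly in $q$. For the upper limit, fix $\lambda,\chi>1$ with $\lambda\chi<\kappa$, and let $\ell=c/L$ with $c>\lambda\Gamma(\chi)$. For small $\epsilon$, condition (4.2) holds and (4.3) gives a gap larger than $\epsilon$, for every $q$. Letting $\lambda\to1$ and $\chi\to\kappa$ finishes the proof. $\square$

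**Remark 4.2.** The logarithm in Theorem 3.9 is also necessary for $\kappa\ge9$. In Example 2, take $\lambda=2$, $\chi=4$, $\ell\le1$, and $\epsilon<1/9$, and let $m$ be one less than in (4.1). Then $\tilde\omega_m<1/\epsilon$, so the smoothed method reaches step $m$ and returns $u_m$. Its true residual is at least $\ell\epsilon(L/\log3-2)/4$.

## 5. Concluding remarks

For symmetric positive definite systems, the factor $\sigma_m(V_m)$ can be removed from the relaxation condition of [4]. The remaining factor $\sigma_m(H_m)/m$ can be replaced by a constant multiple of $\lambda_{\min}(H)/(\kappa^{1/4}+\log(1/\epsilon))$, and the resulting condition also guarantees convergence. For $\kappa\ge9$ and $\epsilon<1/2$, no larger order is safe, even with full orthogonalization.

These are worst-case statements. On a particular matrix, truncation may still delay superlinear convergence, as the experiments in [4] indicate. The examples of Section 4 use general errors permitted by (1.1), and we do not claim that parareal sweeps produce them. Finally, the constants 7000 and 3000 have not been optimized, so on short runs the a posteriori value (1.2) may well exceed our explicit safe value.
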